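# An Inertial Extragradient-Like Method for Equilibrium Problems in Real Hilbert Space: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Muangchoo (Axioms, 2020) state that an inertial two-step proximal method with a self-adaptive step size converges weakly to a solution of a pseudomonotone equilibrium problem. We show that this theorem is false as printed. For every admissible choice of parameters, there is a one-dimensional problem on which the iterates converge to a non-solution. We then give a short proof of a corrected theorem. It keeps the original assumptions on the bifunction and the whole original range of the inertial and scaling parameters. It adds two bounds that the original proof uses without establishing: the step sizes stay away from zero and are eventually at most the parameter $\sigma$. Any step sizes within these bounds are allowed, and a one-line change to the original rule enforces both. An application to variational inequalities is included.

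**Keywords:** equilibrium problem; pseudomonotone bifunction; inertial method; weak convergence; counterexample

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem [1] asks for

$$p\in C\quad\text{with}\quad f(p,y)\ge0\ \text{ for all }y\in C. \tag{1}$$

Its solution set is written $EP(f,C)$. Convex minimization, variational inequalities and Nash games are special cases.

Tran et al. [2] treated (1) by an extragradient method, and Lyashko and Semenov [3] treated it by a proximal version of Popov's method [4]. Inertial methods of Popov type were studied by Rehman et al. [5] and by Kumam and Muangchoo [6]. The iteration of [6] starts from $u_{-1},v_{-1},u_0,v_0\in\mathbb H$ and $\lambda_0>0$, and reads

$$\begin{cases}
\rho_n=u_n+\theta_n(u_n-u_{n-1}),\\
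u_{n+1}=\arg\min\{\mu\lambda_nf(v_n,y)+\frac12\|\rho_n-y\|^2:y\in C\},\\
v_{n+1}=\arg\min\{\lambda_{n+1}f(v_n,y)+\frac12\|\rho_{n+1}-y\|^2:y\in C\}.
\end{cases} \tag{2}$$

We write $\theta$ for the symbol $\wp$ of [6]. With $c_1,c_2$ as in $(f_2)$ below, the parameters satisfy

$$0\le\theta_n\le\theta_{n+1}\le\theta<\tfrac13,\qquad
0<\mu<\sigma<\min\left\{\frac{1-3\theta}{(1-\theta)^2+4c_1\theta(1+\theta)},\ \frac1{2c_2+4c_1(1+\theta)}\right\}. \tag{3}$$

To describe the step sizes of [6], put

$$D_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-c_1\|v_n-v_{n-1}\|^2-c_2\|u_{n+1}-v_n\|^2.$$

The rule is

$$Q_n=\frac{\mu f(v_n,u_{n+1})}{1+D_n},\qquad
\lambda_{n+1}=\begin{cases}\min\{\sigma,Q_n\}&\text{if }Q_n\text{ is defined and positive},\\ \lambda_0&\text{otherwise.}\end{cases} \tag{4}$$

Theorem 1 of [6] asserts that, under $(f_1)$–$(f_4)$ and $EP(f,C)\ne\emptyset$, the sequences given by (2)–(4) converge weakly to a solution. **This assertion is false, so it cannot be proved at its printed strength.** The argument in [6] uses $\lambda_n\le\sigma$, although (4) may return an arbitrary $\lambda_0$. It also needs $\inf_n\lambda_n>0$ to pass from its (38) to its (39), and from its (43) to its (44). Our two examples show that each bound can fail under (4), and that either failure alone can destroy the conclusion.

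We prove convergence under these two bounds, for the full range (3) and without using any formula for $\lambda_n$. A single inequality, valid for every $y\in C$, gives both a decreasing energy and the identification of the limit. We are not aware of an earlier correction of [6].

The ingredients are classical. Adding two proximal inequalities to the Lipschitz-type condition follows [2,3], and weighting by the ratio of the two steps is familiar from extragradient methods with unequal steps. Our energy is a simplified form of the one in [6], whose inertial part goes back to Alvarez and Attouch [7]. The uniqueness argument for the weak limit is Opial's [8]. Our contribution is the counterexamples, the corrected statement and the shorter argument.

The assumptions on $f$ are those of [6]:

- $(f_1)$ For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $(f_2)$ There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
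$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- $(f_3)$ If $x_n,y\in C$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$.
- $(f_4)$ For every $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

Section 2 proves the proximal inequality. Section 3 contains the corrected theorem and two repaired step size rules, and Section 4 applies them to variational inequalities. The counterexamples are in Section 5.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$. For $x,y\in\mathbb H$ and $s\in\mathbb R$, expanding the squares gives

$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2. \tag{5}$$

The following lemma is standard.

**Lemma 1.** *Assume $(f_4)$, and let $v,x\in\mathbb H$ and $t>0$. Then $\varphi(y)=2tf(v,y)+\|x-y\|^2$ has a unique minimizer $z$ on $C$, and*

$$2t\,[f(v,y)-f(v,z)]\ge\|z-x\|^2+\|z-y\|^2-\|x-y\|^2\quad\text{for all }y\in C.$$

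**Proof.** An everywhere subdifferentiable function is lower semicontinuous and has a continuous affine minorant. Hence $\varphi$ is lower semicontinuous, coercive and strictly convex, so $z$ exists and is unique. For $0<s<1$, convexity and (5) give

$$\varphi(z)\le\varphi((1-s)z+sy)\le(1-s)\varphi(z)+s\varphi(y)-s(1-s)\|z-y\|^2.$$

Thus $\varphi(y)-\varphi(z)\ge(1-s)\|z-y\|^2$. Let $s\to0$. □

The algorithm of [6] stops if $u_{n+1}=v_n=\rho_n$ or $\rho_{n+1}=v_{n+1}=v_n$. In either case, Lemma 1 with $z=x=v=v_n$ shows that $v_n$ solves (1). We therefore consider only infinite sequences.

## 3. Main Results

Assume (3), and define the constants

$$\kappa=2c_1\sigma(2+\theta),\qquad \beta=1-2c_2\sigma-\kappa,\qquad q=(1-\mu)(1-\theta),\qquad r=\theta(1+\theta+q+\mu\kappa).$$

Since $\kappa\le4c_1\sigma(1+\theta)$, the second bound on $\sigma$ in (3) gives $\beta>0$, and so $\kappa<1$. The first bound gives $\mu<\sigma<1$ and

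$$q-r=1-3\theta-\mu\big[(1-\theta)^2+\kappa\theta\big]\ge1-3\theta-\sigma\big[(1-\theta)^2+4c_1\theta(1+\theta)\big]>0.$$

For sequences satisfying (2) with any positive step sizes, put

$$d_n=\|u_n-u_{n-1}\|^2,\qquad b_n=\|u_n-v_{n-1}\|^2.$$

**Lemma 2.** *Assume $(f_2)$, $(f_4)$ and (3). If $n\ge2$ and $\lambda_n\le\sigma$, then for every $y\in C$,*

$$\begin{aligned}
2\mu\lambda_nf(v_n,y)\ge{}&\|u_{n+1}-y\|^2-\|\rho_n-y\|^2\\
&+q\,d_{n+1}-\theta(q+\mu\kappa)d_n+\mu(\kappa+\beta)b_{n+1}-\mu\kappa b_n.
\end{aligned} \tag{6}$$

**Proof.** The points $v_{n-1},v_n,u_{n+1}$ lie in $C$. Apply Lemma 1 to $u_{n+1}$, apply it to $v_n$ and multiply by $\mu$, and use $(f_2)$ with $\lambda_n\le\sigma$. This gives, in turn,

$$\begin{aligned}
2\mu\lambda_n[f(v_n,y)-f(v_n,u_{n+1})]&\ge\|u_{n+1}-\rho_n\|^2+\|u_{n+1}-y\|^2-\|\rho_n-y\|^2,\\
2\mu\lambda_n[f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)]&\ge\mu\big(\|v_n-\rho_n\|^2+b_{n+1}-\|u_{n+1}-\rho_n\|^2\big),\\
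2\mu\lambda_n[f(v_{n-1},v_n)+f(v_n,u_{n+1})-f(v_{n-1},u_{n+1})]&\ge-2\mu\sigma\big(c_1\|v_n-v_{n-1}\|^2+c_2b_{n+1}\big).
\end{aligned}$$

Since $1-2c_2\sigma=\kappa+\beta$, their sum is

$$\begin{aligned}
2\mu\lambda_nf(v_n,y)\ge{}&\|u_{n+1}-y\|^2-\|\rho_n-y\|^2+\mu(\kappa+\beta)b_{n+1}\\
&+(1-\mu)\|u_{n+1}-\rho_n\|^2+\mu\big(\|v_n-\rho_n\|^2-2c_1\sigma\|v_n-v_{n-1}\|^2\big).
\end{aligned} \tag{7}$$

From $\|\rho_n-u_n\|\le\theta\sqrt{d_n}$ and the triangle inequality,

$$\sqrt{d_{n+1}}\le\|u_{n+1}-\rho_n\|+\theta\sqrt{d_n},\qquad
\|v_n-v_{n-1}\|\le\|v_n-\rho_n\|+\theta\sqrt{d_n}+\sqrt{b_n}.$$

The Cauchy–Schwarz inequality, with weights $(1-\theta,\theta)$ and $(1,\theta,1)$ respectively, yields

$$\|u_{n+1}-\rho_n\|^2\ge(1-\theta)(d_{n+1}-\theta d_n),\qquad
2c_1\sigma\|v_n-v_{n-1}\|^2\le\kappa\big(\|v_n-\rho_n\|^2+\theta d_n+b_n\big).$$

Insert these in (7) and discard the nonnegative term $\mu(1-\kappa)\|v_n-\rho_n\|^2$. □

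**Theorem 1.** *Assume $(f_1)$–$(f_4)$, $EP(f,C)\neq\emptyset$ and (3). Let the sequences satisfy (2) with any positive step sizes such that $\lambda_n\le\sigma$ for all large $n$.*

(i) *For each $p\in EP(f,C)$, the sequence $\|u_n-p\|$ converges. Moreover, $u_n-\rho_n\to0$ and $u_n-v_n\to0$.*

(ii) *If also $\inf_n\lambda_n>0$, then $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge weakly to the same point of $EP(f,C)$.*

**Proof.** (i) Choose $N\ge2$ with $\lambda_n\le\sigma$ for $n\ge N$. Fix $p\in EP(f,C)$ and set

$$a_n=\|u_n-p\|^2,\qquad E_n=a_n-\theta_na_{n-1}+r\,d_n+\mu\kappa b_n.$$

By $(f_1)$, $f(v_n,p)\le0$ for $n\ge1$. By (5) with $s=-\theta_n$,

$$\|\rho_n-p\|^2\le(1+\theta_n)a_n-\theta_na_{n-1}+\theta(1+\theta)d_n.$$

Taking $y=p$ in (6) and using $\theta_n\le\theta_{n+1}$, we obtain

$$E_{n+1}+(q-r)d_{n+1}+\mu\beta b_{n+1}\le E_n\qquad(n\ge N). \tag{8}$$

Hence $a_n\le\theta a_{n-1}+E_N$ for $n\ge N$, and induction gives $a_n\le\max\{a_{N-1},E_N/(1-\theta)\}$. It follows that $E_n\ge-\theta a_{n-1}$ is bounded below. By (8), $E_n$ converges and $d_n,b_n\to0$. In particular, the differences between $u_n$, $u_{n+1}$, $\rho_n$ and $v_n$ tend to zero.

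Since $\{u_n\}$ is bounded and $d_n\to0$, we have $a_n-a_{n-1}\to0$. Therefore

$$(1-\theta_n)a_n=E_n+o(1).$$

The monotone sequence $\theta_n$ has a limit smaller than $1$, so $a_n$ converges.

(ii) Let $u_{n_k}\rightharpoonup z$. Then $v_{n_k}\rightharpoonup z$, and $z\in C$ because $C$ is weakly closed. For fixed $y\in C$, the right side of (6) tends to zero by the proof of (i). As $\inf_k\lambda_{n_k}>0$, assumption $(f_3)$ gives

$$f(z,y)\ge\limsup_kf(v_{n_k},y)\ge0. \tag{9}$$

Thus every weak cluster point of $\{u_n\}$ is a solution. If $z,z'$ are two such points, then by (i) the sequence

$$2\langle u_n,z'-z\rangle=\|u_n-z\|^2-\|u_n-z'\|^2+\|z'\|^2-\|z\|^2$$

converges. Its limit equals both $2\langle z,z'-z\rangle$ and $2\langle z',z'-z\rangle$, so $z=z'$. The bounded sequence $\{u_n\}$ therefore converges weakly to a solution. By (i), $\{v_n\}$ and $\{\rho_n\}$ have the same weak limit. □

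**Remark 1.** In [6], the second proximal inequality receives the variable weight $\lambda_{n+1}$ through (4). Here it receives the constant weight $\mu$, so (8) controls $d_n$ and $b_n$ together with fixed positive coefficients. This removes the step size formula and the two summation arguments (33)–(39) of [6]. The convergence of $a_n$ is read off from the energy, and (6) is reused at the limit. This removes the Alvarez–Attouch sequence lemma and the separate estimate for cluster points, both of which occur in [6] and in later analyses of related methods such as [9]. No normal cones or subdifferential sum rule are needed.

Either of two small changes to (4) gives the conclusion claimed in [6], with no further hypothesis.

**Corollary 1.** *Assume $(f_1)$–$(f_4)$, $EP(f,C)\ne\emptyset$ and (3), and let $\lambda_0>0$ be arbitrary. Use (2) with one of the following rules.*

(a) *Fix $\tau\in(0,\sigma]$, and let $\lambda_{n+1}$ be the projection onto $[\tau,\sigma]$ of the value given by (4).*

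(b) *Put*
$$\lambda_{n+1}=\begin{cases}\min\{\sigma,\ \mu f(v_n,u_{n+1})/D_n\}&\text{if }D_n>0,\\ \min\{\sigma,\lambda_0\}&\text{otherwise.}\end{cases}$$

*Then $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge weakly to the same point of $EP(f,C)$.*

**Proof.** Theorem 1 applies directly to (a). For (b), assumption $(f_2)$ gives $f(v_n,u_{n+1})\ge D_n$ whenever $v_{n-1},v_n\in C$, and then $\min\{\mu,\lambda_0\}\le\lambda_{n+1}\le\sigma$. This covers all $n\ge2$. For $n=0,1$, starting points outside $C$ could make the quotient nonpositive, so rule (b) needs one convention: in that event, use its second branch. All steps are then positive, and Theorem 1 applies. □

For the unmodified rule, the following remains true.

**Corollary 2.** *Assume $(f_1)$–$(f_4)$ and $EP(f,C)\ne\emptyset$, and use (2)–(4) with $0<\lambda_0\le\sigma$. Then the conclusions of Theorem 1(i) hold. The three sequences converge weakly to a common solution if $\inf_n\lambda_n>0$. If $\dim\mathbb H<\infty$, it is enough that $\lambda_n$ does not tend to zero.*

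**Proof.** Here $0<\lambda_n\le\sigma$ for all $n$, so only the last claim needs proof. Choose a subsequence with $\inf_k\lambda_{n_k}>0$ and $u_{n_k}\to z$. The argument for (9) shows that $z$ is a solution. By Theorem 1(i), $\|u_n-z\|$ converges, and its limit must be zero. □

## 4. Applications

Given $F:\mathbb H\to\mathbb H$, let $VI(F,C)$ be the set of $p\in C$ with $\langle F(p),y-p\rangle\ge0$ for all $y\in C$. We assume:

- $(F_1)$ $VI(F,C)\ne\emptyset$, and for $x,y\in C$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),x-y\rangle\le0$.
- $(F_2)$ $F$ is $L$-Lipschitz on $C$, with $L>0$.
- $(F_3)$ For each $y\in C$, the map $x\mapsto\langle F(x),y-x\rangle$ is sequentially weakly upper semicontinuous on $C$.

**Corollary 3.** *Assume $(F_1)$–$(F_3)$ and (3) with $c_1=c_2=L/2$. Suppose that $\inf_n\lambda_n>0$ and that $\lambda_n\le\sigma$ for all large $n$, as is the case for the rules of Corollary 1. Then the sequences*

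$$\rho_n=u_n+\theta_n(u_n-u_{n-1}),\qquad u_{n+1}=P_C(\rho_n-\mu\lambda_nF(v_n)),\qquad v_{n+1}=P_C(\rho_{n+1}-\lambda_{n+1}F(v_n))$$

*converge weakly to the same point of $VI(F,C)$.*

**Proof.** This is (2) for $f(x,y)=\langle F(x),y-x\rangle$. Conditions $(f_1)$, $(f_3)$ and $(f_4)$ are immediate. For $x,y,z\in C$,

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2,$$

which is $(f_2)$. Apply Theorem 1. □

## 5. Computational Illustration

Both examples use the unmodified algorithm (2)–(4) and satisfy every hypothesis of [6, Theorem 1]. All computations are exact.

**Example 1 (convergence to a non-solution).** Fix any $c_1,c_2>0$, any parameters satisfying (3), and any $\lambda_0>0$. In $\mathbb H=\mathbb R$, take

$$\ell=\frac1{2(1+c_1+c_2)},\qquad \varepsilon=\min\Big\{1,\frac{\ell}{8\lambda_0}\Big\},\qquad C=[0,\ell],\qquad f(x,y)=\varepsilon(y-x).$$

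The bifunction is linear, with $f(x,y)=-f(y,x)$ and $f(x,z)=f(x,y)+f(y,z)$. Hence $(f_1)$–$(f_4)$ hold, and $EP(f,C)=\{0\}$. Start from

$$u_{-1}=u_0=v_{-1}=\ell,\qquad v_0=\ell-\varepsilon\lambda_0.$$

*Then the algorithm never stops, $\lambda_n\le2^{-n}\lambda_0$ for all $n\ge0$, and the three sequences converge to a common point of $[\ell/2,\ell]$.*

**Proof.** For $n\ge0$,

$$u_{n+1}=P_C(\rho_n-\mu\varepsilon\lambda_n),\qquad v_n=P_C(\rho_n-\varepsilon\lambda_n).$$

All $u_n$ and $v_n$ lie in $C$, so $|D_n|\le\ell+(c_1+c_2)\ell^2\le\frac12$.

Put $s_n=u_{n-1}-u_n$, so that $s_0=0$ and $\rho_n=u_n-\theta_ns_n$. Since $\theta_n<\frac12$ and $\mu<1$, induction gives $0\le s_{n+1}\le\frac12s_n+\varepsilon\lambda_n$. Consequently,

$$u_{n+1}-s_{n+1}=u_n-2s_{n+1}\ge u_n-s_n-2\varepsilon\lambda_n,$$

and therefore

$$\ell\ge u_n\ge\rho_n\ge u_n-s_n\ge\ell-2\varepsilon\sum_{k=0}^{n-1}\lambda_k. \tag{10}$$

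Suppose that $\lambda_k\le2^{-k}\lambda_0$ for $0\le k\le n$, which is true when $n=0$. Then (10) gives $\rho_n-\varepsilon\lambda_n\ge\ell-4\varepsilon\lambda_0\ge\ell/2$. Both projections thus leave their arguments unchanged, and $f(v_n,u_{n+1})=(1-\mu)\varepsilon^2\lambda_n$. It follows that

$$0<Q_n\le2\mu(1-\mu)\varepsilon^2\lambda_n\le\tfrac12\lambda_n.$$

Hence $\lambda_{n+1}\le\lambda_n/2$, which completes the induction.

Since $u_{n+1}\ne\rho_n$ and $v_n\ne\rho_n$ for all $n\ge0$, neither stopping test is met. By (10), $u_n$ decreases to a limit that is at least $\ell/2$. As $s_n\to0$ and $\lambda_n\to0$, the sequences $\rho_n$ and $v_n$ have the same limit. □

This example never uses the second branch of (4), and it allows $\lambda_0\le\sigma$ and $\theta=0$. It is also the variational inequality with $F\equiv\varepsilon$. It therefore refutes Corollaries 1–3 of [6] as well.

**Example 2 (a cycle with constant step size above $\sigma$).** Let $\mathbb H=C=\mathbb R$ and $f(x,y)=x(y-x)$. This is the case $F(x)=x$ of Section 4, so $(f_1)$–$(f_4)$ hold with $c_1=c_2=\frac12$, and $EP(f,C)=\{0\}$. The parameters

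$$\theta_n=\theta=0,\qquad\sigma=\tfrac3{10},\qquad\mu=\tfrac14,\qquad\lambda_0=\tfrac89$$

are admissible. For $n\ge-1$, put

$$u_n=\frac{(-1)^n}{20},\qquad v_n=\frac{9(-1)^n}{20}.$$

Then $f(v_n,u_{n+1})=-\frac9{40}$ and $1+D_n=\frac{139}{200}$. Thus $Q_n<0$, and (4) returns $\lambda_{n+1}=\frac89$ at every step. Moreover,

$$u_{n+1}=u_n-\tfrac29v_n,\qquad v_{n+1}=u_{n+1}-\tfrac89v_n,$$

which is exactly (2). These sequences are therefore generated by the algorithm. They never meet a stopping test, and they do not converge.

## 6. Conclusions

Theorem 1 of [6] fails as stated, because its step sizes can be summable or can remain too large. If they are bounded away from zero and are eventually at most $\sigma$, weak convergence holds under the original assumptions $(f_1)$–$(f_4)$, $EP(f,C)\ne\emptyset$ and (3). The proof rests on the single estimate (6). Examples 1 and 2 show that neither bound can simply be omitted, and Corollary 1 gives two rules that guarantee both.
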